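# Extreme inequalities for constrained infinite group relaxations with any number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey characterized extreme inequalities for the continuous infinite group relaxation with two constrained integer variables. We treat $m\ge 2$ integer variables, ranging over a full-dimensional set $S$ formed by the integer points of a rational polyhedron. We show that the inequality given by a maximal $S$-free convex set $K$ is a limit of extreme inequalities exactly when $K\cap S$ and the boundary of $K$ have the same affine hull. Extremality itself is decided by a linear system that does not involve the fractional point. We solve this system for several families, including all polytopes with at most $2m$ facets. For every $m$ and every number of facets, we also find the largest possible order of an extreme inequality. Finally, for $S=\mathbb Z^m$ and a rational fractional point, every minimal inequality is a limit of convex combinations of $q$ extreme ones if and only if $q\ge m-\lfloor\log_2 m\rfloor$.

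## 1 Introduction

Since the work of Andersen et al. [1] and Borozan and Cornuéjols [7], cuts from several rows of a simplex tableau have been studied through maximal lattice-free convex sets. Johnson [13], Dey and Wolsey [10] and Basu et al. [3] obtain stronger cuts by keeping linear constraints on the basic variables. Their model is the following.

**Definition 1.1 ($R(f,S)$)** *Let $m\ge2$, let $S$ be the set of integer points of a rational polyhedron in $\mathbb R^m$, with $\operatorname{conv}(S)$ full-dimensional, and let $f\in\mathbb R^m\setminus S$. Then $R(f,S)$ consists of the finitely supported functions $y:\mathbb R^m\to\mathbb R_+$ with*
$$f+\sum_{r\in\mathbb R^m} r\,y(r)\in S .$$

These assumptions hold throughout. The usual condition $f\in\operatorname{conv}(S)$ excludes half-spaces, so we impose it only where stated.

Each maximal $S$-free convex set $K$ with $f$ in its interior gives a minimal inequality $\sum_r\pi^K(r)y(r)\ge1$ (see Section 2). Cornuéjols and Margot [9] determined the extreme ones for $S=\mathbb Z^2$. Dey and Wolsey [10, Theorem 5.1] treated general $S\subseteq\mathbb Z^2$, for sets $K$ with an interior integer point and with $K\cap\operatorname{conv}(S)$ bounded. They decide extremality according to whether $K$ has one, two or three facets. They also show that an extreme inequality has order at most 2, and at most 1 unless $K$ is a half-space. The order counts the constraints defining $S$ on which the inequality depends.

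Less is known for $m\ge3$. Extremality reduces to extremality for a problem with finitely many rays, which depend on $f$ [10, Proposition 4.4]. Necessary conditions come from tilting facets [4]. The closest results are those of Basu, Hildebrand and Molinaro [5], who take $S=\mathbb Z^m$. They show that a maximal lattice-free simplex gives an extreme function exactly when its integer points affinely span $\mathbb R^m$. They also show that extreme functions are dense among minimal functions for $m=2$, and are not dense for $m\ge3$.

Call $K$ *spanning* if $\operatorname{aff}(K\cap S)=\operatorname{aff}(\operatorname{bnd}K)$. Unless $K$ is a half-space, this says that $K\cap S$ lies in no hyperplane. We consider four questions.

1. *Which sets give extreme inequalities when $m$ is arbitrary?* Section 4 gives an exact linear test, which shows that the answer does not depend on the choice of $f\in\operatorname{int}(K)$. Spanning is always necessary. In Section 5 it is shown to be sufficient for polyhedra with at most three facets, for simple polytopes when $m\ge3$, and for polytopes with at most $2m$ facets other than bipyramids. Bipyramids need one further explicit condition.

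2. *How large can the order of an extreme inequality be?* The maximum is $2^m-m$ for half-spaces, and $2^m-\max\{n,m+1\}$ for sets with $n$ facets, $2\le n\le 2^m$ (Sections 3 and 5.3). For $m=2$, the answers to the first two questions contain the theorem of Dey and Wolsey, without its boundedness assumption.

3. *Which functions $\pi^K$ are limits of extreme functions?* Exactly those with $K$ spanning, for all $m$ and $S$ and any number of facets (Section 5.4).

4. *By how much does density fail?* For $S=\mathbb Z^m$ and rational $f$, approximating all minimal functions requires convex combinations of exactly $m-\lfloor\log_2m\rfloor$ extreme functions (Section 6). In these terms, [5] shows that the number is 1 for $m=2$ and exceeds 1 for $m\ge3$.

The following three-row example shows the possible behaviours.

**Example 1.1** Let $S=\{x\in\mathbb Z^3_+\mid x_1+x_2\le1,\ x_3\le1\}$ and $f=(\frac13,\frac13,\frac12)$. For $-1<\tau<1$ put $h=x_3-\frac12+\frac\tau2x_1$ and
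$$k_1=\tfrac32-x_1+\tau(x_3-\tfrac12),\qquad k_2=\tfrac32-x_2,\qquad k_3=\tfrac12+x_1+x_2 .$$
Let $K_\tau=\{x\mid |h(x)|\le k_i(x),\ i=1,2,3\}$.

- Each of the six facets of $K_\tau$ has one point of $S$ in its relative interior. So $K_\tau$ is maximal $S$-free and spanning.
- By Section 5.2, $\pi^{K_\tau}$ is extreme unless $|h|$ agrees on $S$ with an affine function. This happens only for $\tau=0$. Thus $\pi^{K_0}$ is not extreme, but it is a limit of extreme functions.
- The wedge $\{x\mid x_1+x_2\le 2x_3\le 2-x_1-x_2\}$ is maximal $S$-free and contains only two points of $S$. By Section 5.4, its function is at positive distance from the set of extreme functions.

## 2 Valid Functions and Contact Points

A function $\psi:\mathbb R^m\to\mathbb R$ is *valid* if $\sum_r\psi(r)y(r)\ge1$ for all $y\in R(f,S)$. A valid function is *minimal* if no other valid function lies below it. It is *extreme* if it is not the midpoint of two distinct valid functions. A sublinear function is valid exactly when it is at least 1 on $S-f$. Limits are taken in the norm $\|\psi\|=\sup_{|r|\le1}|\psi(r)|$.

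A convex set is *$S$-free* if its interior misses $S$. A full-dimensional $S$-free polyhedron with a point of $S$ in the relative interior of each facet is maximal, since a larger convex set would have one of these points in its interior. We use the following converse.

**Theorem 2.1 (Basu et al. [3, Theorems 2 and 6])** *Let $K$ be a full-dimensional maximal $S$-free convex set.*

1. *$K$ is a polyhedron with a point of $S$ in the relative interior of each facet.*
2. *The cone $\Gamma=\operatorname{rec}(K)\cap\operatorname{rec}(\operatorname{conv}S)$ is generated by finitely many integer vectors and lies in the lineality space of $K$.*

*Moreover, if $f\in\operatorname{conv}(S)$, every minimal function has the form $\pi^K$ defined below.*

In [3], half-spaces whose boundary supports $\operatorname{conv}(S)$ are listed separately. They also satisfy (1.) and (2.), because $K\cap\operatorname{conv}(S)$ is then a nonempty face of the rational polyhedron $\operatorname{conv}(S)$.

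**Definition 2.1 (Notation)** *From now on, $K$ is a maximal $S$-free convex set with $f\in\operatorname{int}(K)$.*

1. *Its facets are $F_1,\dots,F_n$, and $p^j\in S$ is a point in the relative interior of $F_j$.*
2. *$K=\{x\mid \ell_j(x)\ge0,\ 1\le j\le n\}$, where the facet function $\ell_j(x)=1-g^j\cdot(x-f)$ vanishes on $F_j$. Up to positive factors, the $\ell_j$ do not depend on $f$.*
3. *$\pi(r)=\pi^K(r)=\max_j g^j\cdot r$, and $C^j=\{r\mid\pi(r)=g^j\cdot r\}$.*
4. *$G=\operatorname{conv}\{g^1,\dots,g^n\}$ and $d=\dim G$.*
5. *$T=K\cap S$ is the set of contact points.*
6. *$D$ is the space of functions $\mathbb R^m\to\mathbb R$ that are linear on each $C^j$. The subspace of those vanishing on $T-f$ is $D_0$.*

The vector $p^j-f$ is interior to $C^j$, so each $g^j$ is a vertex of $G$. If $K$ is bounded, then $d=m$. The set $T$ consists of all integer points of the convex set $K\cap\operatorname{conv}(S)$. By Theorem 2.1, every $g^j$ is orthogonal to $\Gamma$, and
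$$p^j+r\in T\cap F_j\qquad\text{for all } r\in\Gamma\cap\mathbb Z^m. \tag{1}$$

The next lemma collects standard arguments (compare [3, 10]). We prove it because $f$ may lie outside $\operatorname{conv}(S)$.

**Lemma 2.1** *Extreme functions are minimal, and minimal functions are sublinear. Suppose that $\pi\ge\sum_i\lambda_i\psi_i$, a finite sum with $\psi_i$ valid, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Then equality holds, and $\psi_i-\pi\in D_0$ for every $i$. In particular, $\pi$ is minimal.*

**Proof:** If $\psi'\le\psi$ are valid, then so is $2\psi-\psi'$. Hence extreme functions are minimal.

For valid $\psi$, let $\bar\psi(r)$ be the infimum of $\sum_w\psi(w)y(w)$ over finitely supported $y\ge0$ with $\sum_w wy(w)=r$. For $s\in S$ we have $1-\psi(s-f-r)\le\bar\psi(r)\le\psi(r)$. So $\bar\psi$ is finite, and it is sublinear and valid. Hence minimal functions are sublinear.

Now let $\sigma=\sum_i\lambda_i\bar\psi_i\le\pi$. Since $\pi=1$ on $T-f$, each $\bar\psi_i$ equals 1 there. On $C^j$, the function $\sigma-\pi$ is convex and nonpositive, and it vanishes at the interior point $p^j-f$. It therefore vanishes on $C^j$. Thus $\sigma=\pi$, which forces $\bar\psi_i=\psi_i$. Finally, convex functions whose sum is linear on $C^j$ are themselves affine on $C^j$, and $\psi_i(0)=0$. □

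The following estimates let us handle unbounded sets $K\cap\operatorname{conv}(S)$. They are proved in Appendix 1.

**Lemma 2.2 (Stability)** *There are constants $c,\eta>0$, depending on $K$, $S$ and $f$, such that:*

1. *$\operatorname{dist}(s-f,\Gamma)\le c\,\pi(s-f)$ for all $s\in S$.*
2. *$\pi(s-f)\ge1+\eta$ for all $s\in S\setminus T$.*
3. *If $\psi$ is sublinear, $\psi\ge1$ on $T-f$ and $\|\psi-\pi\|\le\epsilon$, then $\psi(s-f)\ge(1-c\epsilon)\pi(s-f)$ for all $s\in S$.*

## 3 Order and Empty Configurations

**Definition 3.1 (Order [10])** *A formulation of $S$ is a finite system $a^j\cdot x\le b_j$ with integer data whose set of integer solutions is $S$. A subset $J$ of its inequalities is critical if*

1. *no point of $\operatorname{int}(K)\cap\mathbb Z^m$ satisfies all inequalities in $J$, and*
2. *for each $j\in J$, some point of $\operatorname{int}(K)\cap\mathbb Z^m$ violates inequality $j$ and satisfies the others in $J$.*

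*The order of $K$ with respect to the formulation is the largest size of a critical subset.*

Call a finite set $X\subset\mathbb Z^m$ an *empty configuration* if $\operatorname{conv}(X)\cap\mathbb Z^m=X$ and all points of $X$ are vertices of $\operatorname{conv}(X)$. Congruences below are modulo 2. The use of parity goes back to Doignon [11], Bell [6] and Scarf [17].

**Observation 3.1** *The points of an empty configuration are pairwise incongruent, and so are $p^1,\dots,p^n$. The set $T$ contains an empty configuration of $\dim T+1$ affinely independent points.*

**Proof:** Congruent points have an integer midpoint. This is impossible for two points of an empty configuration. It is also impossible for $p^i$ and $p^j$, whose midpoint lies in $\operatorname{int}(K)\cap\operatorname{conv}(S)$.

Among simplices of dimension $\dim T$ with vertices in $T$, take one with the fewest integer points. An integer point of it other than a vertex would lie in $T$ and could replace a suitable vertex, reducing this number. □

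Dey and Wolsey [10, Proposition 3.1] bound the order by $2^m-n$. We refine their argument by counting all contact points.

**Proposition 3.1** *For every formulation, the order of $K$ is at most $2^m-\max\{n,\dim T+1\}$.*

**Proof:** Let $J$ be critical and $Z=\operatorname{int}(K)\cap\mathbb Z^m$. Consider the integer vectors $(b'_j)_{j\in J}\ge(b_j)_{j\in J}$ for which
$$a^j\cdot x\le b'_j\quad(j\in J) \tag{2}$$
has no solution in $Z$. By the two conditions of Definition 3.1, they form a nonempty finite set. Choose a maximal one. Then for each $j\in J$ there is $q^j\in Z$ with $a^j\cdot q^j=b'_j+1$ that satisfies the other inequalities of (2).

Let $z$ be a point of $T$, or a point $q^i$ with $i\ne j$. The midpoint of $q^j$ and $z$ lies in $\operatorname{int}(K)$ and violates no inequality of (2) by more than $\frac12$. If it were integral, it would solve (2). So the $q^j$ occupy $|J|$ distinct parity classes, none of which meets $T$. By Observation 3.1, $T$ meets at least $\max\{n,\dim T+1\}$ classes. □

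Two lemmas will be used to attain this bound.

**Lemma 3.1** *Let $V\subset\mathbb Z^k$ be an empty configuration with $2^k$ points. Take a family of affine functions, nonnegative on $V$, such that each point of $V$ is a zero of one of them. Then there is no integer point at which all of them are positive.*

**Proof:** Suppose $z$ is such a point. Since $V$ meets every parity class, $(z+v)/2$ is integral for some $v\in V$. All the functions are positive at this midpoint, and its distance to $\operatorname{conv}(V)$ is at most half that of $z$. Integer points outside $\operatorname{conv}(V)$ are bounded away from $\operatorname{conv}(V)$. So repeating the step leads to a point of $V$ at which all the functions are positive, a contradiction. □

**Lemma 3.2** *There is an empty configuration $V\subset\mathbb Z^m$ with $2^m$ points such that:*

1. *$0,e_1,\dots,e_m\in V$.*
2. *$x_1\ge0$ on $V$, with equality exactly at $0,e_2,\dots,e_m$.*
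3. *Every nonzero point of $V$ is a vertex of $\operatorname{conv}(V\cup\{-e_1\})$.*

**Proof:** The set $B^k=\{(u_1+\dots+u_k,u_2,\dots,u_k)\mid u\in\{0,1\}^k\}$ is a unimodular image of $\{0,1\}^k$. Its first coordinate is positive except at 0. Put
$$V^1=\{0,1\},\qquad V^{k+1}=(V^k\times\{0\})\cup(B^k\times\{1\}).$$
All the assertions hold for $V^1$. They pass from $V^k$ to $V^{k+1}$, because the hyperplanes $x_{k+1}=0$ and $x_{k+1}=1$ support the convex hull (with or without $-e_1$) and contain all its integer points. Take $V=V^m$. □

## 4 Perturbation of Minimal Inequalities for $R(f,S)$

We first keep the cones $C^j$ fixed. This kind of perturbation is closely related to [10, Proposition 4.4] and to the tilting space of [4].

**Proposition 4.1 (Extreme ⇔ $D_0=\{0\}$)** *Let $\delta\in D$. For all sufficiently small $|\epsilon|$, the function $\pi+\epsilon\delta$ is the support function of a polytope, and it is valid if $\delta\in D_0$. Consequently, $\pi$ is extreme if and only if $D_0=\{0\}$.*

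**Proof:** Write $\delta(r)=\delta^j\cdot r$ on $C^j$, and fix finitely many generators of each $C^j$. For a generator $r$ of $C^j$ and any $i$, either $g^j\cdot r>g^i\cdot r$, or $r\in C^i$ and $\delta^i\cdot r=\delta^j\cdot r$. So for small $|\epsilon|$ we have $(g^j+\epsilon\delta^j)\cdot r\ge(g^i+\epsilon\delta^i)\cdot r$ on $C^j$. That is,
$$(\pi+\epsilon\delta)(r)=\max_j\,(g^j+\epsilon\delta^j)\cdot r .$$

Let $\delta\in D_0$. By (1), each $\delta^j$ is orthogonal to $\Gamma$. Lemma 2.2(1.) then gives a constant $c'$ with $|\delta|\le c'\pi$ on $S-f$. Hence $\pi+\epsilon\delta$ equals 1 on $T-f$ and, for small $|\epsilon|$, is at least $(1-c'|\epsilon|)(1+\eta)\ge1$ on the rest of $S-f$.

So $\pi$ is not extreme if $D_0\ne\{0\}$. The converse follows from Lemma 2.1. □

We next remove $f$ from this condition. Write $i\sim j$ if $\ell_i$ and $\ell_j$ generate a two-dimensional face of the cone generated by $\ell_1,\dots,\ell_n$ in the space of affine functions. This relation does not depend on $f$. The members of the cone with value 1 at $f$ form an affine copy of $G$, so $i\sim j$ means that $[g^i,g^j]$ is an edge of $G$. For bounded $K$, it means that $F_i$ and $F_j$ share a ridge.

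Consider the following system in unknown affine functions $u_1,\dots,u_n$:
$$u_i-u_j\in\operatorname{span}\{\ell_i,\ell_j\}\quad\text{whenever } i\sim j, \tag{3}$$
$$u_j=0\ \text{ on }\operatorname{aff}(S\cap F_j)\quad\text{for all } j. \tag{4}$$
A solution is *trivial* if each $u_j$ is a multiple of $\ell_j$. Condition (3) is a homogeneous form of Kallay's description of Minkowski summands by edge directions [14]. Its independence of $f$ parallels the projective invariance of decomposability [15].

**Proposition 4.2 (Test)** *$\pi^K$ is extreme if and only if (3)–(4) has only trivial solutions.*

**Proof:** Adding a multiple of $\ell_j$ to $u_j$ does not affect the system. So we may assume $u_j(x)=\delta^j\cdot(x-f)$. A solution of this form is trivial exactly when all $\delta^j$ are zero. Condition (3) now says that $\delta^i-\delta^j$ is a multiple of $g^i-g^j$ for every edge $[g^i,g^j]$ of $G$.

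Claim: this holds if and only if $\delta^i\cdot r=\delta^j\cdot r$ for all $i,j$ and all $r\in C^i\cap C^j$. For an edge, $C^i\cap C^j$ spans $(g^i-g^j)^\perp$, which gives the "if" part. Conversely, let $r\in C^i\cap C^j$. Then $g^i$ and $g^j$ lie on the face of $G$ maximizing $r$. They are joined by a path of edges of this face, and all these edges are orthogonal to $r$. So $\delta^i\cdot r=\delta^j\cdot r$.

Thus (3) says that the $\delta^j$ define a function $\delta\in D$, and (4) says that $\delta\in D_0$. Now apply Proposition 4.1. □

Our second perturbation may increase the number of facets.

**Definition 4.1 (Generic)** *Let $\{p^1,\dots,p^n\}$ be an empty configuration, and let $\ell_j$ be affine functions with $\ell_j(p^j)=0$. The family $(\ell_j)$ is generic if:*

- *(G1) $p^j$ is the only integer zero of $\ell_j$.*
- *(G2) Any $m+1$ or fewer of the $\ell_j$ are linearly independent.*
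- *(G3) If $m=2$ and $n=4$, then $\prod_i\ell_i(p^{i+1})\ne\prod_i\ell_i(p^{i-1})$ for every numbering of the pairs $(p^i,\ell_i)$, with indices modulo 4.*

*The set $K$ is generic if $T=\{p^1,\dots,p^n\}$ and its facet functions form a generic family.*

**Observation 4.1** *For a fixed empty configuration, generic families are dense among all families with $\ell_j(p^j)=0$.*

**Proof:** Let $A_j$ be the $m$-dimensional space of affine functions vanishing at $p^j$. There are countably many ways to fail (G1)–(G3), and each defines an algebraic subset of $\prod_jA_j$. It suffices to show that each subset is proper. This is clear for (G1).

For (G2), take indices $1,\dots,q$ with $2\le q\le m+1$. Choose $\ell_1\in A_1\setminus A_q$, and then each $\ell_i\in A_i$ outside the span of its predecessors. For $i\le m$ this is possible by dimension. For $i=q=m+1$, the span is $m$-dimensional and contains $\ell_1$, so it does not contain $A_q$.

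For (G3), no three of the points are collinear. So we can prescribe $\ell_i(p^{i+1})=1$ and $\ell_i(p^{i-1})=0$. □

Circumscribing a polyhedron about a maximal empty configuration is familiar from work on Helly numbers (see [2, 8]). We do this inside $T$, while staying close to $K$.

**Proposition 4.3 (Generic approximation)** *For every $\epsilon>0$ there is a generic maximal $S$-free polyhedron $K'$ with $f\in\operatorname{int}(K')$, $\|\pi^{K'}-\pi^K\|\le\epsilon$ and $\operatorname{aff}(K'\cap S)=\operatorname{aff}(T)$.*

**Proof:** By Observation 3.1, $T$ contains an empty configuration with affine hull $\operatorname{aff}(T)$. Extend it to an empty configuration $X\subseteq T$ that is maximal under inclusion. This is possible because empty configurations have at most $2^m$ points.

For $p\in X$, choose $j(p)$ with $p\in F_{j(p)}$. Add to $\ell_{j(p)}$ a small positive multiple of an affine function that is zero at $p$ and positive on $X\setminus\{p\}$. Then apply Observation 4.1. We obtain a generic family $(\ell'_p)_{p\in X}$, with $\ell'_p$ as close to $\ell_{j(p)}$ as we wish, such that $\ell'_p(p)=0$ and $\ell'_p>0$ on $X\setminus\{p\}$.

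Rescale so that $\ell'_p(x)=1-g'_p\cdot(x-f)$, which preserves these properties. Put
$$K'=\{x\mid\ell'_p(x)\ge0\ \ \forall p\in X\},\qquad \pi'(r)=\max_{p\in X} g'_p\cdot r .$$

Claim 1: $K'\cap T=X$. Otherwise choose $z\in(K'\cap T)\setminus X$ so that $Q=\operatorname{conv}(X\cup\{z\})$ has the fewest integer points. By (G1), every $\ell'_p(z)$ is positive, so every $p\in X$ is a vertex of $Q$. So is $z$, as $z\notin\operatorname{conv}(X)$. Any further integer point $z'$ of $Q$ would lie in $(K'\cap T)\setminus X$, and $\operatorname{conv}(X\cup\{z'\})\subseteq Q\setminus\{z\}$ would contradict the choice of $z$. Thus $X\cup\{z\}$ is an empty configuration, contrary to the maximality of $X$.

Claim 2: $\pi'$ can be made arbitrarily close to $\pi$. By Claim 1, $p^j\notin\operatorname{int}(K')$, so $\ell'_p(p^j)\le0$ for some $p$. Since $\ell_i(p^j)>0$ for $i\ne j$, a sufficiently close approximation forces $j(p)=j$. Hence $p\mapsto j(p)$ is onto, and $\|\pi'-\pi\|\le\max_p|g'_p-g^{j(p)}|$.

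By Claim 1, $\pi'\ge1$ on $T-f$. By Claim 2 and Lemma 2.2(2., 3.), we may assume that $\pi'(s-f)>1$ for all $s\in S\setminus T$. So $K'\cap S=X$. Each $p\in X$ satisfies only its own inequality with equality. Therefore $K'$ is maximal $S$-free and generic, and $\pi^{K'}=\pi'$. □

## 5 Maximal $S$-free Convex Sets in $\mathbb R^m$ with Extreme or Nearly Extreme Inequalities

The polytope $G$ is *indecomposable* if all its Minkowski summands have the form $\beta G+w$ with $\beta\ge0$. We call $K$ a *bipyramid* if $n=2d\ge4$ and, after positive scaling, its facet functions are
$$k_i+h,\quad k_i-h\qquad(1\le i\le d),$$
where $h,k_1,\dots,k_d$ are linearly independent affine functions. A bounded set of this kind is a bipyramid over a simplex, but unbounded sets are also allowed.

**Theorem 5.1 (Classification)** *Let $m$, $S$ and $f$ be as in Definition 1.1. Let $K$ be a maximal $S$-free convex set with $n$ facets and $f\in\operatorname{int}(K)$.*

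1. *Order of $K$:*
   - *(a) If $\pi^K$ is extreme, then for every formulation the order of $K$ is at most $2^m-m$ when $n=1$, and at most $2^m-\max\{n,m+1\}$ when $n\ge2$.*
   - *(b) For every $m\ge2$ and $1\le n\le2^m$, this bound is attained by an extreme function for some finite $S$ and some formulation. For $n\ge2$, the point $f$ can be taken rational and in $\operatorname{conv}(S)$.*
2. *Facets of $K$:*
   - *(a) If $G$ is indecomposable, then $\pi^K$ is extreme if and only if $K$ is spanning. This applies if $n\le3$; if $n\le2d$ and $K$ is not a bipyramid; and if $K$ is a simple polytope and $m\ge3$.*
   - *(b) If $K$ is a bipyramid, then $\pi^K$ is extreme if and only if the points $(s,|h(s)|)$, $s\in K\cap S$, affinely span $\mathbb R^{m+1}$.*
   - *(c) In every case, $\pi^K$ is extreme if and only if (3)–(4) has only trivial solutions. So it is extreme for all $f\in\operatorname{int}(K)$ or for none.*
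3. *Limits:*
   - *(a) $\pi^K$ is a limit of extreme functions if and only if $K$ is spanning.*
   - *(b) If $f\in\operatorname{conv}(S)$, the extreme functions contain a relatively open dense subset of $\{\pi^K\mid K\text{ spanning}\}$.*

Part (2c.) is Proposition 4.2. The remaining parts occupy the next four subsections.

### 5.1 $G$ is indecomposable

We use two results on Minkowski sums.

- (I) A polytope all of whose two-dimensional faces are triangles is indecomposable (Shephard [18]). A polygon counts here as a face of itself.
- (II) A decomposable $d$-polytope with at most $2d$ vertices is combinatorially equivalent to the product of a $(d-1)$-simplex and a segment (Kallay; see Przesławski and Yost [16, Theorem 9]).

**Proposition 5.1 ((1a.) and (2a.) of Theorem 5.1)** *If $\pi^K$ is extreme, then $K$ is spanning and its order satisfies (1a.). If $K$ is spanning and $G$ is indecomposable, then $\pi^K$ is extreme. Moreover, $G$ is indecomposable in the three cases listed in (2a.).*

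**Proof:** For $\alpha\in\mathbb R$ and $w\in\mathbb R^m$, the function
$$\delta(r)=\alpha\pi(r)+w\cdot r \tag{5}$$
belongs to $D$, and $\delta(x-f)=\alpha+w\cdot(x-f)$ for $x\in\operatorname{bnd}(K)$. A member of $D$ that vanishes on $\operatorname{bnd}(K)-f$ is zero, since each $F_j-f$ spans $\mathbb R^m$. So $D_0$ contains a nonzero function of the form (5) exactly when $K$ is not spanning.

Hence extremality implies spanning. In that case $\dim T=m-1$ for $n=1$ and $\dim T=m$ for $n\ge2$, and Proposition 3.1 gives (1a.).

Let $G$ be indecomposable and $\delta\in D$. For small $\epsilon>0$, the functions $\frac12(\pi\pm\epsilon\delta)$ are support functions of polytopes with sum $G$. So $\delta$ has the form (5). If $K$ is spanning, it follows that $D_0=\{0\}$.

If $n\le3$, then $G$ is a simplex. If $K$ is a simple polytope and $m\ge3$, then $G$ is a simplicial $m$-polytope. In both cases (I) applies.

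It remains to show that $K$ is a bipyramid if $n\le2d$ and $G$ is decomposable. Then $d\ge2$, and by (II) $G$ is a combinatorial prism. Label its vertices $g_i^\pm$ and the facet functions $\ell_i^\pm$, for $1\le i\le d$. For $i\ge2$, the diagonals of the quadrilateral face $g_1^+g_i^+g_i^-g_1^-$ cross. This gives positive numbers $\alpha_i,\beta_i,\gamma_i,\zeta_i$ with
$$h_i:=\alpha_i\ell_1^+-\beta_i\ell_1^-=\gamma_i\ell_i^+-\zeta_i\ell_i^- .$$
If some $h_i$ and $h_j$ were not proportional, then $\ell_1^\pm$ would lie in the span of $\ell_i^\pm,\ell_j^\pm$. The vertices $g_1^\pm$ would then lie in the plane of the face $g_i^+g_j^+g_j^-g_i^-$, which is impossible.

So the $h_i$ are positive multiples of one function $h$. After positive scaling, $\ell_i^+-\ell_i^-=2h$ for all $i$. Put $k_i=\frac12(\ell_i^++\ell_i^-)$. The facet functions span a space of dimension $d+1$, so $h,k_1,\dots,k_d$ are independent. □

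In particular, spanning suffices for all polytopes with at most $2m-1$ facets. This number cannot be increased, even for $S=\mathbb Z^m$.

**Example 5.1** Let $S=\mathbb Z^m$ and $f=(\frac12,\dots,\frac12)$. Let $\Delta=\operatorname{conv}\{0,(m-1)e_1,\dots,(m-1)e_{m-1}\}$, a maximal lattice-free simplex in $\mathbb R^{m-1}$. Let $\pi_1$ and $\pi_2$ be the functions of $\Delta\times\mathbb R$ and $\mathbb R^{m-1}\times[0,1]$, and put $\psi=\frac12(\pi_1+\pi_2)$.

The set $K=\{x\mid\psi(x-f)\le1\}$ is a lattice-free polytope described by $2m$ inequalities. If $p$ is an integer point in the relative interior of a facet of $\Delta$, then $(p,0)$ and $(p,1)$ are each tight for exactly one of them. All $2m$ inequalities arise in this way. So $K$ is maximal with $2m$ facets. It is spanning, because it contains $\Delta\times[0,1]$. Yet $\pi^K=\psi$ is not extreme.

### 5.2 $K$ is a bipyramid or is generic

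**Proposition 5.2 ((2b.) of Theorem 5.1)** *Let $K$ be a bipyramid. Then $\pi^K$ is extreme if and only if the points $(s,|h(s)|)$, $s\in T$, affinely span $\mathbb R^{m+1}$.*

**Proof:** Put $\ell_i^\pm=k_i\pm h$. These functions generate a cone over the product of a simplex and a segment. Two of them are adjacent exactly when they have the same sign or the same index. We solve (3) for $(u_i^\pm)$, modulo trivial solutions.

By (3), we can write $u_i^+-u_1^+=\sum_qc_{iq}\ell_q^+$, and $c_{iq}=c_{jq}$ whenever $q\notin\{i,j\}$. Let $c_q$ be the common value of $c_{iq}$ for $i\ne q$, and let $u=u_1^++\sum_qc_q\ell_q^+$. Then $u_i^+-u$ is a multiple of $\ell_i^+$. So we may assume $u_i^+=u$ for all $i$.

Now $u_i^--u\in\operatorname{span}\{k_i,h\}$, so we may assume $u_i^-=u+\gamma_ih$. Since $h\notin\operatorname{span}\{\ell_i^-,\ell_j^-\}$, all $\gamma_i$ are equal. Thus the solutions of (3) are represented by
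$$u_i^+=u,\qquad u_i^-=u+\gamma h,$$
with $u$ an arbitrary affine function and $\gamma\in\mathbb R$. As $d\ge2$, such a solution is trivial only if $u=0$ and $\gamma=0$.

We have $h\le0$ on the facets $\ell_i^+=0$, and $h\ge0$ on the facets $\ell_i^-=0$. So (4) reads
$$u(s)+\tfrac\gamma2h(s)+\tfrac\gamma2|h(s)|=0\qquad\forall s\in T .$$
This has a solution $(u,\gamma)\ne0$ exactly when the points $(s,|h(s)|)$ lie in a hyperplane. □

The planar case of the next result is a form of the ratio condition of Cornuéjols and Margot [9].

**Proposition 5.3** *Let $K$ be spanning, and suppose that its facet functions and the points $p^j$ satisfy (G2) and (G3). Then $\pi^K$ is extreme.*

**Proof:** If $m\ge3$, then by (G2) no four vertices of $G$ are coplanar. So $G$ is indecomposable by (I), and Proposition 5.1 applies. It also applies if $n\le3$. Since $n\le 2^m$, only the case $m=2$, $n=4$ remains.

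Number the vertices of $G$ cyclically. The diagonals cross, so we can scale the facet functions to get $\ell_1+\ell_3=\ell_2+\ell_4$. Let $(u_i)$ solve (3)–(4). The functions $\ell_{i-1},\ell_i,\ell_{i+1}$ form a basis of the affine functions, and $u_i(p^i)=0$. So, modulo $\ell_i$,
$$u_i=\gamma_i\big(\ell_{i+1}(p^i)\,\ell_{i-1}-\ell_{i-1}(p^i)\,\ell_{i+1}\big).$$
Modulo $\operatorname{span}\{\ell_i,\ell_{i+1}\}$, the functions $\ell_{i-1}$ and $\ell_{i+2}$ are equal and nonzero. Hence (3) gives
$$\gamma_i\,\ell_{i+1}(p^i)=-\gamma_{i+1}\,\ell_i(p^{i+1}).$$
If one $\gamma_i$ is nonzero then all are, and the product of the four equations contradicts (G3). So the solution is trivial. □

### 5.3 $K$ has the largest possible order

**Proposition 5.4 ((1b.) of Theorem 5.1)** *For $m\ge 2$ and $1\le n\le 2^m$, the bound in (1a.) is attained with $S$ finite and, if $n\ge2$, with a rational $f\in\operatorname{conv}(S)$.*

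**Proof:** Take $V$ from Lemma 3.2. Choose disjoint nonempty subsets $U_1,\dots,U_n$ of $V$ as follows.

- If $n=1$, let $U_1=\{0,e_2,\dots,e_m\}$.
- If $2\le n\le m+1$, let $U_1,\dots,U_{n-1}$ partition $\{0,e_2,\dots,e_m\}$, and let $U_n=\{e_1\}$.
- If $n\ge m+2$, let the $U_j$ be singletons whose union contains $0,e_1,\dots,e_m$.

Let $U=\bigcup_jU_j$. The bound in (1a.) equals $|V\setminus U|$.

Each $U_j$ is the vertex set of a face of $\operatorname{conv}(V)$. So there are affine functions $\ell_j$ that vanish on $U_j$ and are positive on $V\setminus U_j$. Among families vanishing on the sets $U_j$, positivity is an open condition.

If $n\ge m+2$, choose the family to be generic. If $2\le n\le m+1$, choose it to be linearly independent. To see that this is possible, fix $v^j\in U_j$. Since $U$ is affinely independent, some family vanishing on the sets $U_j$ makes $(\ell_j(v^i))_{i,j}$ a cyclic permutation matrix. So the determinant of this matrix is a nonzero polynomial in the family.

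Put $K=\{x\mid\ell_j(x)\ge0\ \forall j\}$. For $v\in V\setminus U$, choose an integer vector $a^v$ whose unique maximizer over $V\cup\{-e_1\}$ is $v$. Define $S$ by the inequalities
$$a^v\cdot x\le a^v\cdot v-1\qquad(v\in V\setminus U), \tag{6}$$
together with those of an integer box containing $V\cup\{-e_1\}$. Then $S$ is finite and contains $U\cup\{-e_1\}$, so it is full-dimensional.

Apply Lemma 3.1 to the functions $\ell_j$ and $x\mapsto a^v\cdot(v-x)$. It shows that no integer point of $\operatorname{int}(K)$ satisfies (6). So $K$ is $S$-free. A point of $U_j$ is a zero of $\ell_j$ only, so $K$ is maximal and has $n$ facets. Each $v\in V\setminus U$ lies in $\operatorname{int}(K)$ and violates only its own inequality in (6). Hence (6) is critical.

Since $U\subseteq T$, the set $K$ is spanning. For $n\le m+1$ the polytope $G$ is a simplex, and Proposition 5.1 shows that $\pi^K$ is extreme. For $n\ge m+2$, use Proposition 5.3. Any $f\in\operatorname{int}(K)$ will do, and for $n\ge2$ we can take the barycentre of $U$. □

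### 5.4 $\pi^K$ is a limit of extreme functions

**Proposition 5.5 ((3a.) of Theorem 5.1)** *$\pi^K$ is a limit of extreme functions if and only if $K$ is spanning.*

**Proof:** ⇐ If $n=1$, then $\pi^K$ is itself extreme. If $n\ge2$, the sets $K'$ of Proposition 4.3 are generic and spanning. Their functions are extreme by Proposition 5.3.

⇒ Suppose $K$ is not spanning. Take an affine function $\alpha+w\cdot(x-f)$ that vanishes on $T$ but not at some $x^0\in\operatorname{bnd}(K)$. By (1), $w$ is orthogonal to $\Gamma$. So Lemma 2.2(1.) gives $|w\cdot(s-f)|\le c|w|\,\pi(s-f)$ for $s\in S$.

Let $\psi$ be valid and sublinear with $\|\psi-\pi\|\le\epsilon$, and put $\delta(r)=\alpha\psi(r)+w\cdot r$. For $\epsilon$ small enough, independently of $\psi$, we have $\delta(x^0-f)\ne0$ and, by Lemma 2.2,
$$\psi(s-f)\ge\max\{\tfrac12\pi(s-f),\,1+\tfrac\eta2\}\qquad\forall s\in S\setminus T .$$

For small $|\mu|$, the function $\psi+\mu\delta$ is sublinear. If $s\in T$, then
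$$(\psi+\mu\delta)(s-f)-1=(1+\mu\alpha)\big(\psi(s-f)-1\big)\ge0 .$$
If $s\in S\setminus T$, then $|\delta(s-f)|\le c'\psi(s-f)$ with $c'=|\alpha|+2c|w|$. So for small $|\mu|$,
$$(\psi+\mu\delta)(s-f)\ge(1-c'|\mu|)(1+\tfrac\eta2)\ge1 .$$
Thus $\psi\pm\mu\delta$ are distinct valid functions for small $\mu>0$, and $\psi$ is not extreme. Extreme functions are sublinear, so none lies within distance $\epsilon$ of $\pi$. □

**Proposition 5.6 ((3b.) of Theorem 5.1)** *Let $f\in\operatorname{conv}(S)$, and let $K$ be generic and spanning. Then all minimal functions sufficiently close to $\pi^K$ are extreme.*

**Proof:** By Theorem 2.1, it suffices to consider a sequence $\pi^{K_\nu}\to\pi^K$. By Lemma 2.2, for large $\nu$ we have $K_\nu\cap S\subseteq T=\{p^1,\dots,p^n\}$. So $K_\nu$ has at most $n$ facets.

The corresponding polytopes $G_\nu$ converge to $G$ in the Hausdorff metric. Let $g^j_\nu$ be a vertex of $G_\nu$ maximizing $p^j-f$. Since $g^j$ is the unique maximizer over $G$, we have $g^j_\nu\to g^j$. For large $\nu$, these $n$ vectors therefore give all the facets of $K_\nu$. The $j$th facet contains a point of $T$, which can only be $p^j$.

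So $K_\nu$ is spanning. Conditions (G2) and (G3) persist by continuity, and Proposition 5.3 applies. □

Together with Proposition 4.3, this gives (3b.) and completes the proof of Theorem 5.1.

## 6 Convex Combinations of Extreme Inequalities for $R(f,\mathbb Z^m)$

**Theorem 6.1 (Number of terms)** *Let $m\ge2$, $S=\mathbb Z^m$, $f\in\mathbb Q^m\setminus\mathbb Z^m$ and $q\ge1$. Every minimal function is a limit of convex combinations of at most $q$ extreme functions if and only if $q\ge m-\lfloor\log_2m\rfloor$.*

In this section $S=\mathbb Z^m$, so every minimal function has the form $\pi^K$. It is nonnegative, because $\pi^K(r)\le0$ implies $r\in\Gamma$ and hence $\pi^K(r)=0$. In particular, it is not linear. Put
$$\Phi(K)=\{\psi\in\pi^K+D_0\mid\psi\text{ is valid}\}.$$

**Lemma 6.1**

1. *Suppose $\psi\in\Phi(K)$ and $\psi\ge\sum_i\lambda_i\psi_i$, a convex combination of valid functions with positive weights. Then equality holds, and all $\psi_i$ lie in $\Phi(K)$. Hence the members of $\Phi(K)$ are minimal, and its extreme points are extreme functions.*
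2. *$\Phi(K)$ is compact and convex. If $G$ is indecomposable, its dimension is $m-\dim T$.*

**Proof:** 1. Write $\psi=\pi+\delta$. For small $\epsilon>0$, the function $\pi-\epsilon\delta$ is valid, and $\pi$ is a proper convex combination of $\psi$ and $\pi-\epsilon\delta$. Now apply Lemma 2.1.

2. The set is closed and convex, and it has dimension $\dim D_0$ by Proposition 4.1. If it were unbounded, it would contain a ray $\{\pi+\mu\delta\mid\mu\ge0\}$ with $\delta\ne0$. Nonnegativity would give $\delta\ge0$, contradicting the minimality of $\pi+\delta$.

If $G$ is indecomposable, every member of $D$ has the form (5). The pair $(\alpha,w)$ is unique because $\pi$ is not linear. So $D_0$ is isomorphic to the space of affine functions vanishing on $T$. □

**Proof of Theorem 6.1:** Let $k=\lfloor\log_2m\rfloor+1$, so that $2^{k-1}<m+1\le2^k$. The claimed threshold is $m-k+1$.

⇐ By Proposition 4.3, it suffices to write $\pi^K$, for generic $K$, as a convex combination of at most $m-k+1$ extreme functions.

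By (1) and (G1), $\operatorname{rec}(K)=\Gamma=\{0\}$. So $K$ is bounded and $n\ge m+1$. The $p^j$ are pairwise incongruent, and the integer points of $\operatorname{aff}(T)$ meet at most $2^{\dim T}$ parity classes. Hence $\dim T\ge k$.

If $m=2$, then $K$ is spanning, and $\pi^K$ is extreme by Proposition 5.3. If $m\ge3$, then $G$ is indecomposable by (G2) and (I), so $\dim\Phi(K)\le m-k$. By the theorems of Minkowski and Carathéodory, $\pi^K$ is a convex combination of at most $m-k+1$ extreme points of $\Phi(K)$.

⇒ We may assume $m\ge3$, so that $k<m$. We find a minimal function for which $m-k$ terms do not suffice. Simplices with all their integer points in a hyperplane were used in [5]. Here the integer points must span as few dimensions as possible.

After a unimodular transformation and an integer translation, $f=(\theta,0,\dots,0)$ with $0<\theta<1$.

Claim 1: there is a maximal lattice-free simplex $K$ with $f\in\operatorname{int}(K)$ and $\dim T=k$.

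Partition $\{0,1\}^k$ into $m+1$ classes, each a single point or a pair differing by $e_k$. Choose affine functions $\ell_j$ on $\mathbb R^k$ that vanish on class $j$ and are positive on the other classes. By Lemma 3.1, $K_0=\{x\mid\ell_j(x)\ge0\ \forall j\}$ is lattice-free. It is maximal with $m+1$ facets, since a point $p^j$ of class $j$ is a zero of $\ell_j$ only. As $k\ge2$, the points 0 and $e_1$ lie in different classes. So $\theta e_1\in\operatorname{int}(K_0)$.

If $K_0$ were unbounded, its lineality space would contain a primitive integer vector $r$, by Theorem 2.1. Relative interior points of different facets have their midpoint in $\operatorname{int}(K_0)$. So the $2(m+1)>2^k$ points $p^j$, $p^j+r$ would be pairwise incongruent, which is impossible.

Hence $K_0$ is bounded, and we can scale the $\ell_j$ positively so that $\sum_j\ell_j=1$. The map $\ell=(\ell_1,\dots,\ell_{m+1})$ embeds $\mathbb R^k$ in the hyperplane $H=\{z\in\mathbb R^{m+1}\mid\sum_jz_j=1\}$. Extend it to an affine bijection $(x,y)\mapsto\ell(x)+Ny$ from $\mathbb R^k\times\mathbb R^{m-k}$ to $H$. For large $\mu$, the simplex
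$$K=\{(x,y)\mid\ell(x)+\mu Ny\ge0\}$$
lies in $\{|y|<1\}$. Its integer points are then those of $K_0\times\{0\}$, and $(p^j,0)$ is in the relative interior of its $j$th facet. This proves Claim 1.

By Lemma 6.1, $\Phi=\Phi(K)$ has dimension $m-k$. Each $\psi\in\Phi$ has the form $\psi(r)=\beta\pi(r)+w\cdot r$. Here $\beta>0$, because $\psi$ is convex and not linear. So $\psi=\pi^{K'}$ for a set $K'$ whose polytope $G'=\beta G+w$ is a simplex. By Theorem 5.1(2a., 3a.), a member of $\Phi$ that is a limit of extreme functions is itself extreme.

Claim 2: $\Phi$ contains at most countably many extreme functions.

If $\psi=\pi^{K'}\in\Phi$ is extreme, then $K'$ contains $m+1$ affinely independent integer points $s$. They satisfy
$$\beta\pi(s-f)+w\cdot(s-f)=1 .$$
As $\beta>0$, the vectors $(\pi(s-f),s-f)$ are images of the independent vectors $(1,s-f)$ under an invertible linear map. So these equations determine $(\beta,w)$ from the $m+1$ integer points. This proves Claim 2.

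The convex hull of at most $m-k$ points has dimension less than $\dim\Phi$. By Claim 2, some $\psi\in\Phi$ is therefore not a convex combination of $m-k$ extreme functions from $\Phi$. Suppose nevertheless that
$$\psi=\lim_\nu\sum_{i=1}^{m-k}\lambda_i^\nu\psi_i^\nu ,$$
where the sums are convex combinations of extreme functions. Pass to a subsequence with $\lambda_i^\nu\to\lambda_i$, and let $I=\{i\mid\lambda_i>0\}$.

All the functions are nonnegative. So for $i\in I$, the sublinear functions $\psi_i^\nu$ are bounded in norm, and hence uniformly Lipschitz. Along a further subsequence they converge to valid functions $\psi_i$, and $\psi\ge\sum_{i\in I}\lambda_i\psi_i$.

By Lemma 6.1, equality holds and each $\psi_i$ lies in $\Phi$. Each $\psi_i$ is a limit of extreme functions, so it is extreme. This contradicts the choice of $\psi$. □

## 7 Concluding Remarks

When $G$ is decomposable and $n>2d$, Theorem 5.1 decides extremality through the system (3)–(4), and we have not reduced this system to a list of geometric conditions. For polytopes in $\mathbb R^3$, this concerns only sets with seven or eight facets.

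The proof of Theorem 6.1 uses the nonnegativity of minimal functions twice: to bound $\Phi(K)$, and to discard terms whose weights tend to zero. For $S\ne\mathbb Z^m$, minimal functions can take negative values, and we leave the corresponding question open. We have also not considered integer nonbasic variables.

## Appendix 1

**Proof of Lemma 2.2:** The cone $\Gamma$ has finitely many integer generators. So there is $\beta\ge0$ such that every point of $\Gamma$ is within distance $\beta$ of $\Gamma\cap\mathbb Z^m$. Recall that $\pi$ is invariant under translation by the span of $\Gamma$.

1. Write $\operatorname{conv}(S)=\{x\mid Ax\le b\}$. Then
$$\Gamma=\{r\mid Ar\le0,\ g^j\cdot r\le0\ \forall j\}.$$
By Hoffman's theorem [12], the distance from a vector to $\Gamma$ is at most a constant times its largest violation of this system. For $s\in S$, the violation at $s-f$ is at most $\max\{\|b-Af\|_\infty,\pi(s-f)\}$. Since $\pi(s-f)\ge1$, there is $c_0>0$ with $\operatorname{dist}(s-f,\Gamma)\le c_0\pi(s-f)$.

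2. Let $s\in S$ with $\pi(s-f)\le2$. By part (1.), there is $r\in\Gamma\cap\mathbb Z^m$ with $|s-r-f|\le2c_0+\beta$. Moreover, $\pi(s-f)=\pi(s-r-f)$. So $\pi$ takes only finitely many values in $[1,2]$ on $S-f$. The value 1 is taken exactly on $T-f$, which gives $\eta$.

3. Choose $\rho>0$ so that, for each $j$, the closed ball of radius $\rho$ about $p^j-f$ lies in $C^j$. Put $M=\max_j|p^j-f|+\rho+\beta$.

   Let $s\in S$ and $\theta=\pi(s-f)$, and choose $j$ with $s-f\in C^j$. By part (1.), $s-f=r^0+z$ with $r^0\in\Gamma$ and $|z|\le c_0\theta$. Note that $g^j\cdot z=\theta$. Put $\lambda=\rho/(c_0\theta)$, choose $r\in\Gamma\cap\mathbb Z^m$ with $|r-\lambda r^0|\le\beta$, and set
   $$v=p^j+r-f-\lambda(s-f)=(p^j-f-\lambda z)+(r-\lambda r^0).$$
   Then $|v|\le M$. Since $p^j-f-\lambda z\in C^j$, we also have $\pi(v)=1-\lambda\theta$. By (1), $p^j+r\in T$. Therefore
   $$1\le\psi(p^j+r-f)\le\psi(v)+\lambda\psi(s-f)\le1-\lambda\theta+\epsilon M+\lambda\psi(s-f).$$
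   This gives $\psi(s-f)\ge(1-\epsilon Mc_0/\rho)\,\theta$.

The lemma follows with $c=\max\{c_0,Mc_0/\rho\}$. □
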